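\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\acc}{\mathsf{a}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\Kin}{\mathcal{K}}
\newcommand{\Ver}{\mathcal{V}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bd}{\bar d}

\title{Nonreversible MCMC from invertible transforms:\\ a sharp count of the step sizes that fail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thin et al.\ proved that generalized Metropolis-Hastings kernels converge when the proposal has a positive density. They verified this condition for generalized Hamiltonian dynamics with Lipschitz forces, full momentum refreshment and small steps. We replace positivity by a necessary and sufficient condition, which also handles singular proposals and partial refreshment, and we study steps of any size. Our main result concerns $m$ leapfrog steps in dimension $d$, driven by $\mathrm C^2$ potentials that are symmetric up to a subquadratic term. Without any Lipschitz, convexity or growth assumption, the sampler is irreducible and aperiodic for all but at most $d(m-1)$ step sizes. Gaussian targets attain this bound. Without symmetry, no bound in terms of $d$ and $m$ alone is possible. For Lipschitz gradients and a bounded trajectory length we then give a bound that is linear in $d$ and independent of $m$. For the usual neural network forces, which need not be gradients, the number of failures is finite.
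\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) algorithm explores a probability distribution $\pi$ on a space $\Z$ by running a chain $(Z_k)_{k\geq0}$ whose kernel $T$ leaves $\pi$ invariant. Invariance alone does not make the output useful. We say that $T$ \emph{converges from $z$} if, for the chain started at $z$ and every $\pi$-integrable $f$,
\begin{equation}\label{eq:cv}
\lim_{n\to\infty}\|T^n(z,\cdot)-\pi\|_{\rm TV}=0
\quad\text{and}\quad
\lim_{n\to\infty}n^{-1}\sum_{k=1}^n f(Z_k)=\pi(f)\ \text{ almost surely}.
\end{equation}
Many nonreversible samplers follow the generalized Metropolis-Hastings (GMH) rule, in which a rejected proposal sends $z$ to $s(z)$ for a $\pi$-preserving involution $s$. Hamiltonian Monte Carlo (HMC) \citep{duane} and its variants with learned forces are examples. The following guarantee is our starting point. The notation is recalled in Sections~\ref{sec:general} and~\ref{sec:appl}.

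\begin{theorem}[{\citealp[Theorems 6 and 7]{thin}}]\label{th:old}
(a) Let $\pi$ and the proposal $Q$ have densities $\pi$ and $q$, and put $\Z^+=\{\pi>0\}$. Suppose that $\pi$ is not a point mass, that $Q(z,\Z^+)=1$ for $z\notin\Z^+$, and that $q(z,z')\,q(s(z),s(z'))>0$ on $\Z\times\Z^+$. Then the GMH kernel converges from every point.

(b) For $m$ leapfrog steps of size $h\leq c_0/(m\sqrt L)$, $c_0\approx0.3$, with $L$-Lipschitz $\mathrm C^1$ forces, the map from initial momentum to final position is a diffeomorphism. Part (a) then applies to the sampler with full momentum refreshment.
\end{theorem}

\textbf{Contribution \#1: exact conditions for convergence.}
In Section~\ref{sec:general} we weaken the positivity in Theorem~\ref{th:old}(a) to a local condition that is also necessary. For invertible transforms it follows from a rank condition on several consecutive moves, and no diffeomorphism property is needed. This covers the partial refreshment of \citet{horowitz}, which \citet[Appendix D.1.1]{thin} left for future work. The arguments of that section are classical in nature. The main difficulty is to verify the rank condition.

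\textbf{The problem of large steps.}
Theorem~\ref{th:old}(b) cannot hold for all $h$. Gaussian targets have resonant step sizes, at which HMC is not irreducible, and so do some non-Gaussian targets. For instance, take $h=1$ and a potential on $\R$ with $U'(x)=2x-\log(1+e^x)$. The exponentials of the leapfrog positions satisfy the $5$-periodic recursion $u_{k+1}u_{k-1}=1+u_k$ of \citet{lyness}, so HMC with five steps never moves.

For standard HMC with an $L$-Lipschitz gradient, \citet[Theorems 1 and 2]{dms} prove irreducibility for small steps. They also prove it for all steps if $|\nabla U(x)|=O(|x|^\beta)$ with $\beta<1$. The closest work is \citet[Section 6]{dgksv}. It extends the small-step range to $Lh^2<2(1-\cos(\pi/m))$, and treats perturbations of Gaussian targets for $h$ outside a countable set, using the explicit Gaussian leapfrog map. Randomizing $m$ so that $m=1$ has positive probability also gives irreducibility \citep{livingstone}, but changes the algorithm.

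\textbf{Contribution \#2: a sharp count of resonant step sizes.}
Our main result, Theorem~\ref{th:main}, states that at most $d(m-1)$ values of $h\in(0,\infty)$ fail when the forces are gradients of $\mathrm C^2$ potentials that are symmetric up to $o(|x|^2)$. The symmetric part is arbitrary, and the potential may change from one leapfrog step to the next. Since generic Gaussian targets have exactly $d(m-1)$ resonances, they are the worst case in this class.

\textbf{Contribution \#3: forces without symmetry.}
We show that, without symmetry, any finite set of step sizes can be made resonant with $d=2$ and $m=8$. Under the Lipschitz assumption of Theorem~\ref{th:old}(b), we identify the optimal small-step range, bound the number of resonances of gradient forces linearly in $d$, and prove finiteness for neural network forces.

Appendix~\ref{app:tools} lists the standard results we use. The proofs are in Appendices~\ref{app:general} and~\ref{app:appl}.

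\section{Convergence of Generalized MH kernels}\label{sec:general}

\subsection{Local positivity}

The $\sigma$-field of $\Z$ is countably generated, and $s$ is a measurable involution preserving $\pi$. We fix a measurable acceptance function with $\acc(0)=0$ and $\acc(t)=t\,\acc(1/t)\in(0,1]$ for $t>0$, such as $\min(1,t)$. Suppose that $\pi$ and $Q(z,\cdot)$ have densities with respect to an $s$-invariant $\sigma$-finite measure. The \emph{GMH kernel with densities} draws $z'$ from $Q(z,\cdot)$ and accepts it with probability
\[
\acc\left(\frac{\pi(z')\,q(s(z'),s(z))}{\pi(z)\,q(z,z')}\right),
\]
taken to be $1$ if the denominator vanishes. On rejection it moves to $s(z)$. This kernel is $\pi$-invariant \citep[Section 2]{thin}.

\begin{definition}
Let $T$ be a $\pi$-invariant Markov kernel. A set $C$ with $\pi(C)>0$ is a \emph{patch} if there are $n\geq1$ and a set $D$ with $\pi(D)>0$ such that
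\[
T^n(z,A)>0\quad\text{whenever } z\in C\text{ and }\pi(A\cap D)>0 .
\]
The kernel is \emph{locally positive} if $\Z$ is covered by countably many patches and the graph on these patches that joins $C$ to $C'$ when $\pi(C\cap C')>0$ is connected.
\end{definition}

Let $\sigma_n(z)$ be the mass of the part of $T^n(z,\cdot)$ that is singular with respect to $\pi$.

\begin{theorem}\label{th:local}
Let $T$ be a $\pi$-invariant Markov kernel.
\begin{enumerate}
\item[(i)] $T$ is $\pi$-irreducible and aperiodic if and only if it is locally positive. In that case it converges from $\pi$-almost every $z$, and from every $z$ such that $\sigma_n(z)\to0$.
\item[(ii)] Let $T$ be a GMH kernel with densities such that $Q(z,\Z^+)=1$ for $z\notin\Z^+$. Then $T$ converges from every point if and only if it is locally positive.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:old}(a) is the case of the single patch $C=\Z$, with $n=1$ and $D=\Z^+$. Part (i) adapts the theory of small sets \citep{mt}; see \citet{forre} for a recent account of the role of $\sigma_n$. Part (ii) uses the idea of waiting for the first acceptance, as in \citet{rr}.

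\subsection{Invertible transforms with partial refreshment}

Let $\Z=\R^{2d}$, $s(x,p)=(x,-p)$ and $\pi(x,p)=\pi_0(x)\varphi(p)$, where $\pi_0$ and $\varphi$ are positive Lebesgue densities and $\varphi$ is even. Let $\Phi$ be a $\mathrm C^1$ diffeomorphism with $s\circ\Phi\circ s=\Phi^{-1}$. The GMH kernel with proposal $\Phi$ is
\[
P(z,\cdot)=\alpha(z)\,\delta_{\Phi(z)}+(1-\alpha(z))\,\delta_{s(z)},
\qquad
\alpha(z)=\acc\left(\frac{\pi(\Phi(z))\,|\det\D\Phi(z)|}{\pi(z)}\right)>0 ,
\]
and it is $\pi$-invariant \citep[Section 2.2]{thin}. Let $R$ be the kernel that keeps $x$ and draws a new momentum from an everywhere positive transition density $r(p,\cdot)$ preserving $\varphi$. We study $T=RP$. Full refreshment is $r(p,\cdot)=\varphi$. For standard Gaussian $\varphi$, partial refreshment is $p'=\beta p+\sqrt{1-\beta^2}\,\xi$ with $\xi\sim\varphi$ and $|\beta|<1$.

Write $G_x(p)$ for the position component of $\Phi(x,p)$. The position after $\ell$ accepted moves is given by
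\[
G^{(0)}_x=x,\qquad G_x^{(\ell)}(p_1,\dots,p_\ell)=G_y(p_\ell)\quad\text{with } y=G_x^{(\ell-1)}(p_1,\dots,p_{\ell-1}).
\]

\begin{definition}
The transform $\Phi$ satisfies the \emph{rank condition} if for every $x$ there are $\ell\geq1$ and $\bp\in\R^{d\ell}$ such that $\D G_x^{(\ell)}(\bp)$ has rank $d$.
\end{definition}

Conditions of this type come from control theory; see \citet{js} and \citet[Chapter 7]{mt}. Here no separate assumption on global reachability is required.

\begin{theorem}\label{th:rank}
\begin{enumerate}
\item[(i)] Under the rank condition, $T$ is $\pi$-irreducible and aperiodic, and it converges from $(x,p)$ for almost every $x$ and every $p$.
\item[(ii)] If for every $x$ there is $\ell$ such that $\D G_x^{(\ell)}$ has rank $d$ almost everywhere, then $T$ converges from every point.
\item[(iii)] If $\Phi$ is real analytic, then $T$ converges from every point if and only if the rank condition holds.
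\end{enumerate}
\end{theorem}

\section{Applications and examples}\label{sec:appl}

\subsection{Generalized Hamiltonian dynamics}

Let $m\geq2$, let $M_1,\dots,M_m\colon\R^d\to\R^d$ be $\mathrm C^1$ forces, and put $N_i=M_{m+1-i}$. For $h>0$, define $\Phi(x_0,p_0)=(x_m,p_m)$ by
\begin{equation}\label{eq:leap}
p_{i-1/2}=p_{i-1}+hM_i(x_{i-1}),\qquad x_i=x_{i-1}+hp_{i-1/2},\qquad p_i=p_{i-1/2}+hN_i(x_i).
\end{equation}
This is the transform of \citet[Section 3.1]{thin}, and it satisfies $s\circ\Phi\circ s=\Phi^{-1}$. Standard HMC for $\pi_0\propto e^{-U}$ is the case $M_i=-\nabla U/2$.

We call $h$ \emph{resonant} if $\Phi$ fails the rank condition. Resonance depends only on the forces, and not on $\pi_0$, $\varphi$, $\acc$ or $r$.

\begin{theorem}[Main theorem]\label{th:main}
Suppose that $M_i=-\nabla V_i$ with $V_i\in\mathrm C^2(\R^d)$, and that for some $c\in\R^d$ and all $i$,
\begin{equation}\label{eq:sym}
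V_i(c+x)-V_i(c-x)=o(|x|^2)\qquad\text{as }|x|\to\infty .
\end{equation}
Then at most $d(m-1)$ step sizes $h\in(0,\infty)$ are resonant. For every other $h$, the kernel $T$ is $\pi$-irreducible and aperiodic, and converges from $(x,p)$ for almost every $x$ and every $p$. If the $V_i$ are real analytic, it converges from every point.
\end{theorem}

Nothing is assumed about the growth of the symmetric part of $V_i$ or of any derivative. For standard HMC, the theorem covers any positive symmetric $\mathrm C^2$ prior density combined with a logistic, Student or Gaussian linear regression likelihood (with fixed scale parameters). It also covers lattice field theories with an even interaction and a linear external field.

For gradient forces the rank condition loses nothing: $T$ is $\pi$-irreducible if and only if $h$ is not resonant (Lemma~\ref{lem:classes}). The next result shows that the bound is attained and that \eqref{eq:sym} cannot be dropped.

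\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(i)] For all $d\geq1$ and $m\geq2$ there is a Gaussian target for which standard HMC has exactly $d(m-1)$ resonant step sizes.
\item[(ii)] Let $d=2$ and $m=8$. For every finite set $\mathcal H\subset(0,\infty)$ there are smooth Lipschitz gradient forces such that, for each $h\in\mathcal H$, the position never leaves the origin if it starts there.
\end{enumerate}
\end{proposition}

The proof of Theorem~\ref{th:main} is variational. Leapfrog trajectories with given endpoints are the critical points of a discrete action on $\R^{d(m-1)}$, and this action increases with $h^{-2}$. At a resonance, some pairs of endpoints cannot be joined. We deduce that the action can be lowered by any amount along a homotopy (Lemma~\ref{lem:descent}). This is the key step, because without growth assumptions the action may have critical points at infinity. Each resonance then raises by one the dimension of a sphere that maps oddly into low sublevel sets of the symmetrized action. The Borsuk--Ulam theorem limits how often this can happen.

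\subsection{Lipschitz and neural forces}

A continuous map $M$ is \emph{asymptotically piecewise linear} if $M(\varrho x)/\varrho$ converges locally uniformly, as $\varrho\to\infty$, to a map $M^\infty$, and there is a finite set $\mathcal B$ of matrices with $M^\infty(x)\in\{Bx:B\in\mathcal B\}$ for all $x$. This class is stable under sums and compositions. It contains the affine maps, and every coordinatewise continuous activation $\varsigma$ for which $\varsigma(u)/u$ has finite limits at $\pm\infty$. Hence it contains all feedforward and residual networks built from affine layers and tanh, sigmoid, softplus, GELU or SiLU activations, whatever their weights.

\begin{theorem}\label{th:lip}
Suppose that the $M_i$ are $\mathrm C^1$ and $L$-Lipschitz, with $L>0$.
\begin{enumerate}
\item[(i)] If $h<\sqrt{2/L}\,\sin(\pi/(2m))$, then every $G_x$ is a diffeomorphism and $T$ converges from every point. The threshold is optimal.
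\item[(ii)] Suppose that the $M_i$ are gradients. Let $H>0$ and $\tau=mH\sqrt{2L}$. Then at most $2d\,\tau^2\cosh^2\tau$ step sizes in $(0,H]$ are resonant.
\item[(iii)] If the $M_i$ are asymptotically piecewise linear, then only finitely many $h>0$ are resonant. If $M_i(x)=o(|x|)$ for all $i$, none is.
\end{enumerate}
\end{theorem}

Part (i) carries the threshold of \citet{dgksv} over to general forces. It replaces $c_0\approx0.3$ in Theorem~\ref{th:old}(b) by a constant of at least $2$. In part (ii), the Gaussian examples show that linear growth in $d$ cannot be avoided. The use of Brouwer degree in part (iii) follows \citet{dms}.

Our results give no rates of convergence, and three questions remain open. We do not bound the resonant set above the threshold in (i) for Lipschitz forces covered by neither (ii) nor (iii). Proposition~\ref{prop:sharp}(ii) uses different potentials at different steps, so it does not decide whether \eqref{eq:sym} is needed for standard HMC. Finally, for nonanalytic forces and large steps, \eqref{eq:cv} is proved only outside a null set of initial positions, as in \citet[Theorem 2]{dms}.

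\appendix

\section{Definitions and standard results}\label{app:tools}

A kernel $T$ is \emph{$\pi$-irreducible} if $\sum_{n\geq1}T^n(z,A)>0$ for all $z$ and all $A$ with $\pi(A)>0$. It is \emph{periodic} if there are $k\geq2$ nonempty disjoint sets $A_i$, indexed modulo $k$, with $T(z,A_{i+1})=1$ on $A_i$. Otherwise it is \emph{aperiodic}. We use the following facts, in which $\pi T=\pi$.

\begin{enumerate}
\item[(F1)] If $T$ is $\pi$-irreducible and aperiodic, then $\|T^n(z,\cdot)-\pi\|_{\rm TV}\to0$ for $\pi$-almost every $z$ \citep[Theorem 1]{tierney}.
\item[(F2)] If $T$ is $\pi$-irreducible, there are $k\geq1$, a measure $\nu\neq0$ and a set $D_0$ with $\pi(D_0)>0$ such that $T^k(z,\cdot)\geq\nu$ on $D_0$ \citep[Theorem 5.2.2]{mt}.
\item[(F3)] (Birkhoff.) Suppose that $T1_A=1_A$ $\pi$-a.e.\ implies $\pi(A)\in\{0,1\}$. Then for each $\pi$-integrable $f$, the second limit in \eqref{eq:cv} holds from $\pi$-almost every $z$.
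\item[(F4)] A $\mathrm C^1$ submersion $g$ on an open Euclidean set $O$ is an open map. A Borel set $A$ has null preimage if and only if $A\cap g(O)$ is null. This follows from the local normal form and Fubini's theorem.
\item[(F5)] (Sard.) The critical values of a map between Euclidean spaces form a null set if the map is $\mathrm C^\infty$, or if it is $\mathrm C^1$ and the dimensions are equal.
\item[(F6)] (Brouwer.) Consider a homotopy of maps from a closed ball centered at $0\in\R^k$ to $\R^k$. If it starts at the identity and never vanishes on the boundary, then its final map has a zero.
\item[(F7)] (Borsuk--Ulam.) Every continuous odd map from the sphere $\mathbb S^k$ to $\R^k$ has a zero.
\end{enumerate}

\section{Proofs of Section~\ref{sec:general}}\label{app:general}

\subsection{Proof of Theorem~\ref{th:local}}

(i) Suppose that $T$ is locally positive. Let $k\geq1$ and $T^k1_A=1_A$ $\pi$-a.e. Take a patch $C$ with data $(n,D)$, choose $j$ with $kj\geq n$, and put $g=T^{kj-n}1_A$. Then $0\leq g\leq1$ and $T^ng=1_A$ $\pi$-a.e. If $\pi(C\cap A)>0$, then $T^ng(z)=1$ for some $z\in C$, so $g=1$ a.e.\ on $D$. If $\pi(C\setminus A)>0$, then likewise $g=0$ a.e.\ on $D$. Hence, up to a null set, each patch lies in $A$ or in its complement. Since the graph is connected, $\pi(A)\in\{0,1\}$.

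Now let $\pi(A)>0$. By the case $k=1$ and (F3), $A$ can be reached from every point of a set of full measure. Each point lies in a patch and can therefore reach that set. So $T$ is $\pi$-irreducible. If $T$ had cyclic sets $A_1,\dots,A_k$, their union would have full measure by irreducibility, and each would have measure $1/k$ by invariance. Then $T^k1_{A_1}=1_{A_1}$ a.e., which we have excluded. So $T$ is aperiodic.

Suppose that $\sigma_n(z)\to0$. By (F1) and dominated convergence,
\[
\limsup_{k\to\infty}\|T^{n+k}(z,\cdot)-\pi\|_{\rm TV}
\leq\limsup_{k\to\infty}\int T^n(z,\dd z')\,\|T^k(z',\cdot)-\pi\|_{\rm TV}\leq2\sigma_n(z).
\]
By (F3) and the Markov property at time $n$, the averages in \eqref{eq:cv} tend to $\pi(f)$ with probability at least $1-\sigma_n(z)$. Thus $T$ converges from $z$. By (F1), $\sigma_n(z)\to0$ for almost every $z$.

Conversely, let $T$ be $\pi$-irreducible and aperiodic, and take $k,\nu,D_0$ from (F2). Since $\pi=\pi T^k\geq\pi(D_0)\nu$, we have $\nu\ll\pi$. The sets
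\[
C_j=\{z: T^n(z,D_0)>0\text{ for all }n\geq j\}
\]
increase, and their union has full measure by (F1). Every $z$ therefore satisfies $T^l(z,C_j)>0$ for some $l$ and $j$, and then $z\in C_{j+l}$. The $C_j$ of positive measure are nested, cover $\Z$, and are patches with $n=j+k$ and $D=\{\dd\nu/\dd\pi>0\}$.

(ii) Convergence from every point implies irreducibility and aperiodicity, so local positivity is necessary. For sufficiency we check that $\sigma_n(z)\to0$ for all $z$.

From any state, the accepted part of the transition is absolutely continuous with respect to $\pi$. This follows from $\acc(0)=0$ on $\Z^+$, and from the assumption on $Q$ elsewhere. A $\pi$-invariant kernel preserves absolute continuity. Hence $\sigma_n(z)$ is at most the probability of $n$ consecutive rejections. During these rejections the chain alternates between $z$ and $s(z)$, so this probability tends to $0$ unless both points reject almost surely.

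In that remaining case, let $\pi(A)=0$. By irreducibility, the complement of $A\cup s(A)$ contains $z$ or $s(z)$, and hence both. Thus $T^n(z,A)=0$, and $\sigma_n(z)=0$. \qed

\subsection{Proof of Theorem~\ref{th:rank}}

(i) Fix $x_0$, and take $\ell$ from the rank condition at $x_0$. The map $(x,\bp)\mapsto(x,G_x^{(\ell)}(\bp))$ is a submersion on the open set where $\D G^{(\ell)}_x(\bp)$ has rank $d$. The image of this set contains a product $O\times O'$ of nonempty open sets with $x_0\in O$.

Start from $z\in O\times\R^d$. On the event that the first $\ell$ proposals are accepted, the first $\ell+1$ refreshed momenta have an everywhere positive joint density. By (F4), $T^\ell R(z,\cdot)$ charges every set charged by the restriction $\pi'$ of $\pi$ to $O'\times\R^d$. Hence $T^{\ell+1}(z,\cdot)$ charges every set charged by $\pi'P$. The measure $\pi'P$ is nonzero and bounded by $\pi$, so $O\times\R^d$ is a patch.

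Countably many such sets $O$ cover $\R^d$. Their intersection graph is connected because $\R^d$ is connected, and Theorem~\ref{th:local} applies. Let $\Z_0$ be a set of full measure from which $T$ converges. Then $P(\cdot,\Z_0)=1$ almost everywhere. By Fubini's theorem, $T((x,p),\Z_0)=1$ for almost every $x$ and every $p$, and $T$ converges from these points.

(ii) Fix $z=(x,p)$. The probability that no proposal is ever accepted is $\mathbb E\prod_{k\geq1}(1-\alpha(x,\tilde p_k))$, where $\tilde p_1\sim r(p,\cdot)$ and $\tilde p_{k+1}\sim r(-\tilde p_k,\cdot)$. This auxiliary chain has a positive transition density and preserves $\varphi$. By Theorem~\ref{th:local}(i) it converges from every point, so $\sum_k\alpha(x,\tilde p_k)=\infty$ and the product vanishes almost surely. By the Markov property, infinitely many proposals are accepted.

Take $\ell$ as in the assumption and fix the times of the first $\ell$ acceptances. On this event the momenta used at those times have a joint density, and the position after the last of them is their image under $G_x^{(\ell)}$. By (F4) this position has a density. After the next refreshment the whole state has a density, and this property persists. Therefore $\sigma_{n+1}(z)$ is at most the probability of fewer than $\ell$ acceptances in $n$ steps, which tends to $0$.

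(iii) A real analytic minor that is nonzero somewhere is nonzero almost everywhere. So the rank condition implies the assumption of (ii). If the rank condition fails at $x$, then every $G_x^{(\ell)}$ has a null image by (F5), and the position stays in a null set. \qed

\section{Proofs of Section~\ref{sec:appl}}\label{app:appl}

\subsection{The discrete action}

Put $F_k=N_k+M_{k+1}$, so that $F_k=F_{m-k}$. Eliminating the momenta from \eqref{eq:leap} gives $x_1=x_0+hp_0+h^2M_1(x_0)$ and
\begin{equation}\label{eq:rec}
x_{k+1}-2x_k+x_{k-1}=h^2F_k(x_k),\qquad 1\leq k\leq m-1 .
\end{equation}
We call a solution $(x_0,\dots,x_m)$ of \eqref{eq:rec} a \emph{trajectory}. The reversal of a trajectory is a trajectory.

Suppose that the $M_i$ are gradients. Then each update in \eqref{eq:leap} is symplectic, hence so is $\Phi$. Moreover $F_k=-\nabla U_k$ with $U_k=V_{m+1-k}+V_{k+1}$. Let $\bd=d(m-1)$ and $X=(x_1,\dots,x_{m-1})\in\R^{\bd}$. With $x_0=a$ and $x_m=y$, set
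\[
\Kin(a,X,y)=\frac12\sum_{k=0}^{m-1}|x_{k+1}-x_k|^2,\qquad
\Act_\lambda(a,X,y)=\lambda\,\Kin(a,X,y)-\sum_{k=1}^{m-1}U_k(x_k).
\]
Then
\begin{equation}\label{eq:grad}
\nabla_{x_k}\Act_\lambda=\lambda(2x_k-x_{k-1}-x_{k+1})+F_k(x_k),\qquad \nabla_y\Act_\lambda=\lambda(y-x_{m-1}).
\end{equation}
For $\lambda=h^{-2}$, the trajectories are exactly the zeros of $\nabla_X\Act_\lambda$. We call $\lambda$ resonant when $h$ is.

\subsection{Communication classes}

In this subsection and the next, $h$ is fixed and the $M_i$ are arbitrary $\mathrm C^1$ gradient fields. Write $x\approx y$ if $y$ lies in the image of some $G_x^{(\ell)}$, $\ell\geq0$. Since trajectories can be reversed, this is an equivalence relation. The position of the chain never leaves its class.

We use the invariant distribution from the orbit theorem of \citet{sussmann}, and prove the properties we need. Let $\Gamma$ be the group generated by $\Phi$ and the translations $\mathsf t_q(x,p)=(x,p+q)$. Let $\Ver=\{0\}\times\R^d$ and
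\[
\mathcal E(z)=\sum_{\gamma\in\Gamma}\D\gamma(z)^{-1}\Ver .
\]
By the chain rule, $\D\gamma(z)\mathcal E(z)=\mathcal E(\gamma(z))$ for $\gamma\in\Gamma$. Since $\mathcal E(z)\supset\Ver$ and $\Gamma$ contains the translations, $\mathcal E(x,p)=E(x)\times\R^d$ for a subspace $E(x)$ independent of $p$. Each $\D\gamma(z)^{-1}\Ver$ is Lagrangian, that is, equal to its own symplectic orthogonal. Taking symplectic orthogonals therefore gives
\begin{equation}\label{eq:orth}
\{0\}\times E(x)^\perp=\bigcap_{\gamma\in\Gamma}\D\gamma(x,p)^{-1}\Ver .
\end{equation}

\begin{lemma}\label{lem:E}
\begin{enumerate}
\item[(a)] $\dim E$ is constant on each class, and the range of $\D G_x^{(\ell)}(\bp)$ lies in $E(G_x^{(\ell)}(\bp))$.
\item[(b)] $G_x(p+u)=G_x(p)$ for all $p\in\R^d$ and $u\in E(x)^\perp$.
\item[(c)] The rank condition holds if and only if $E(x)=\R^d$ for all $x$.
\item[(d)] Suppose that $\dim E$ attains its maximum $\kappa$ at $b$. Then there is a $\mathrm C^1$ diffeomorphism $\chi(\xi,\zeta)$, from a neighborhood of $0$ in $\R^\kappa\times\R^{d-\kappa}$ onto a neighborhood of $b=\chi(0,0)$, such that $\chi(\xi,0)\approx b$ and the range of $\partial_\xi\chi(\xi,\zeta)$ is $E(\chi(\xi,\zeta))$.
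\end{enumerate}
\end{lemma}

\begin{proof}
The differential $\D\Phi(x,p)$ maps $E(x)\times\R^d$ onto $E(G_x(p))\times\R^d$. Induction on $\ell$ gives (a). Taking $\gamma=\Phi$ in \eqref{eq:orth} shows that $\D G_x(p)$ vanishes on $E(x)^\perp$ for every $p$, which gives (b).

Let $b$ be any point and $\kappa=\dim E(b)$. Choose $\gamma_i\in\Gamma$ and $q_i\in\R^d$, $1\leq i\leq\kappa$, such that the position components of $\D\gamma_i(b,0)^{-1}(0,q_i)$ form a basis of $E(b)$. Let $\Theta(\xi,x)$ be the position component of
\[
(\gamma_\kappa^{-1}\,\mathsf t_{\xi_\kappa q_\kappa}\,\gamma_\kappa)\circ\dots\circ(\gamma_1^{-1}\,\mathsf t_{\xi_1q_1}\,\gamma_1)\,(x,0).
\]
Then $\Theta$ is $\mathrm C^1$, $\Theta(0,x)=x$, and $\partial_\xi\Theta(0,b)$ has range $E(b)$. The composition is a fixed word in $\Phi$, $\Phi^{-1}$ and translations, and $\Phi^{-1}(x,p)$ has position $G_x(-p)$. Hence $\Theta(\xi,x)=G_x^{(\ell)}(\bp(\xi,x))$ for some $\ell$ and some $\mathrm C^1$ map $\bp$.

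If $\kappa=d$, it follows that $\D G_b^{(\ell)}$ has rank $d$ somewhere. The converse follows from (a), and (c) is proved.

For (d), identify $\R^{d-\kappa}$ with $E(b)^\perp$ and put $\chi(\xi,\zeta)=\Theta(\xi,b+\zeta)$. This is a diffeomorphism near $0$, and $\chi(\xi,0)\approx b$. The range of $\partial_\xi\chi$ has dimension $\kappa$ and lies in $E(\chi)$ by (a). Since $\kappa$ is maximal, the two spaces are equal.
\end{proof}

\begin{lemma}\label{lem:classes}
Suppose that $h$ is resonant, and let $b$ maximize $\dim E$. Then there is a point $a\not\approx b$. Moreover, $T$ is not $\pi$-irreducible.
\end{lemma}

\begin{proof}
Suppose first that $\dim E(b)=d$. By Lemma~\ref{lem:E}(c) and (a), there is $a$ with $\dim E(a)<d$, and $a\not\approx b$. By Lemma~\ref{lem:E}(d) the class of $b$ contains an open set, which cannot be reached from $a$.

Suppose now that $\dim E(b)<d$. Fix $\ell$ and $\bp$. The point $G_b^{(\ell)}(\bp)$ also maximizes $\dim E$, so it has a chart as in Lemma~\ref{lem:E}(d). By Lemma~\ref{lem:E}(a), the $\zeta$-coordinate of $G_b^{(\ell)}$ in this chart has zero differential near $\bp$. Thus a ball around $\bp$ is mapped into the null set $\{\zeta=0\}$. Countably many such balls cover $\R^{d\ell}$. The class of $b$ is therefore null, and both assertions follow.
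\end{proof}

\subsection{Lowering the action at a resonance}

If $a\not\approx b$, then $\Act_\lambda(a,\cdot,b)$ has no critical point, but its gradient may still tend to zero at infinity. We overcome this by letting the endpoint $b$ move slightly, on one scale along its class and on a smaller scale across it.

\begin{lemma}\label{lem:descent}
Let $\lambda$ be resonant. There are $a\in\R^d$, a compact set $Y\subset\R^d$ and $b\in Y$ with the following property. For every $\Delta>0$ there is a continuous map $(t,X)\mapsto(\eta_t(X),y_t(X))$ from $[0,1]\times\R^{\bd}$ to $\R^{\bd}\times Y$, equal to $(X,b)$ at $t=0$, such that
\[
\Act_\lambda(a,\eta_t(X),y_t(X))\leq\Act_\lambda(a,X,b)-t\Delta .
\]
\end{lemma}

\begin{proof}
Take $a\not\approx b$ from Lemma~\ref{lem:classes} and $\chi$ from Lemma~\ref{lem:E}(d). Choose $\varepsilon>0$ such that the domain of $\chi$ contains $\{|\xi|\leq\varepsilon,\ |\zeta|\leq\varepsilon\}$, and let $Y$ be the image of this set. Put
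\[
f(X,\xi,\zeta)=\Act_\lambda(a,X,\chi(\xi,\zeta)).
\]
If $\kappa=0$ or $\kappa=d$, the absent variable and the conditions on it are omitted. Fix $\Delta>0$.

\emph{Step 1. There is $\varepsilon'\in(0,\varepsilon]$ such that no point of}
\[
\Omega=\R^{\bd}\times\{|\xi|\leq\varepsilon\}\times\{|\zeta|\leq\varepsilon'\}
\]
\emph{satisfies both $\nabla_Xf=0$ and $|\nabla_\xi f|\leq4\Delta/\varepsilon$.}

Otherwise there are such points $(X^j,\xi^j,\zeta^j)$ with $\zeta^j\to0$ and $\xi^j\to\xi$. Then $y^j=\chi(\xi^j,\zeta^j)$ tends to $y=\chi(\xi,0)\approx b$. The sequence $(a,X^j,y^j)$ is a trajectory. Reversing it and using \eqref{eq:grad}, we get
\[
a=G_{y^j}(p^j),\qquad p^j=-h\,\nabla_y\Act_\lambda(a,X^j,y^j)-hM_1(y^j).
\]
We have $\nabla_\xi f=(\partial_\xi\chi)^{\mathsf T}\nabla_y\Act_\lambda$. The matrix $\partial_\xi\chi(\xi^j,\zeta^j)$ has range $E(y^j)$, and its singular values are bounded below by compactness. Hence the orthogonal projections $\hat p^j$ of $p^j$ on $E(y^j)$ are bounded. By Lemma~\ref{lem:E}(b), $a=G_{y^j}(\hat p^j)$. Along a subsequence $\hat p^j\to\hat p$, and then $a=G_y(\hat p)$. This gives $a\approx b$, a contradiction.

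\emph{Step 2. There is $\delta>0$ such that every point of $\Omega$ satisfies}
\[
|\nabla_Xf|\geq\delta\quad\text{or}\quad|\nabla_\xi f|>4\Delta/\varepsilon\quad\text{or}\quad|\nabla_\zeta f|>4\Delta/\varepsilon' .
\]
Otherwise there is a sequence in $\Omega$ along which $\nabla_Xf\to0$ and the last two inequalities fail. Along it, $x_m=\chi(\xi,\zeta)$ and $\nabla_y\Act_\lambda$ are bounded. By the second formula in \eqref{eq:grad}, $x_{m-1}$ is bounded. The first formula and the continuity of the $F_k$ then show successively that $x_{m-2},\dots,x_1$ are bounded. A limit point of the sequence contradicts Step 1.

\emph{Step 3.} By Step 2, at each point of $\Omega$ there is a vector $v$ in the convex set
\[
\{(v_X,v_\xi,v_\zeta): |v_X|\leq2\Delta/\delta,\ |v_\xi|\leq\varepsilon/2,\ |v_\zeta|\leq\varepsilon'/2\}
\]
with $\langle\nabla f,v\rangle\leq-2\Delta$. Since $\nabla f$ is continuous, a partition of unity gives a smooth vector field $v$ on the interior of $\Omega$, with values in this convex set, such that $\langle\nabla f,v\rangle\leq-\Delta$. Its flow from $(X,0,0)$ has bounded speed and satisfies $|\xi|\leq\varepsilon/2$ and $|\zeta|\leq\varepsilon'/2$ up to time $1$. So the flow exists on $[0,1]$ and is continuous in $(t,X)$. Let $\eta_t(X)$ be its first component, and let $y_t(X)$ be the image of the other two under $\chi$.
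\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

The convergence statements follow from Theorem~\ref{th:rank}, so only the count has to be proved. The argument uses two ideas from critical point theory. Odd images of spheres define variational eigenvalues in \citet{dr}. Extending an odd map over a hemisphere when a nonsymmetric functional lacks critical points goes back to the perturbation method of \citet{bb}.

After a translation we may take $c=0$. Suppose that $\lambda_1>\dots>\lambda_{\bd+1}$ are resonant. Choose numbers
\[
\mu_0>\lambda_1>\mu_1>\dots>\lambda_{\bd+1}>\mu_{\bd+1},
\]
and define the even functions
\[
g_j(X)=\mu_j\,\Kin(0,X,0)-\frac12\sum_{k=1}^{m-1}\{U_k(x_k)+U_k(-x_k)\}.
\]
Let $a_j$ and $Y_j$ be given by Lemma~\ref{lem:descent} for $\lambda_j$. The quadratic form $\Kin(0,\cdot,0)$ is positive definite, and $\Kin(a_j,X,y)-\Kin(0,X,0)=O(1+|X|)$ uniformly in $y\in Y_j$. By \eqref{eq:sym}, $\sum_k\{U_k(x_k)-U_k(-x_k)\}=o(|X|^2)$. Hence there is a constant $C$ such that, for $1\leq j\leq\bd+1$,
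\[
g_j(X)-C\leq\Act_{\lambda_j}(a_j,X,y)\leq g_{j-1}(X)+C,\qquad X\in\R^{\bd},\ y\in Y_j .
\]
For each such $j$ and each $\Delta>0$, Lemma~\ref{lem:descent} thus provides a homotopy $(\eta_t)$ of $\R^{\bd}$, starting at the identity, with
\begin{equation}\label{eq:down}
g_j(\eta_t(X))\leq g_{j-1}(X)+2C-t\Delta .
\end{equation}
The constant $C$ does not depend on $\Delta$.

We claim that for $1\leq j\leq\bd+1$ and every $\theta\in\R$ there is a continuous odd map from $\mathbb S^{j-1}$ to $\{g_j\leq\theta\}$. For $j=1$, send $\pm1$ to $\pm\eta_1(0)$, with $\Delta$ large.

Let $j\geq2$. By induction there is a continuous odd map $\psi\colon\mathbb S^{j-2}\to\{g_{j-1}\leq\theta-2C\}$. Extend it to the unit disk of $\R^{j-1}$ by setting, for $u\in\mathbb S^{j-2}$,
\[
\Psi(\varrho u)=
\begin{cases}
\eta_{2-2\varrho}(\psi(u)), & 1/2\leq\varrho\leq1,\\
\eta_1(2\varrho\,\psi(u)), & 0\leq\varrho\leq1/2 .
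\end{cases}
\]
This map is continuous. By \eqref{eq:down}, $g_j\circ\Psi\leq\theta$ for $\varrho\geq1/2$. The same holds for $\varrho\leq1/2$ if $\Delta$ is large, because $g_{j-1}$ is bounded on the compact set of the points $2\varrho\,\psi(u)$. Identify the disk with the upper hemisphere of $\mathbb S^{j-1}$, and extend $\Psi$ to the lower hemisphere by oddness. The two definitions agree on the equator since $\psi$ is odd. The values lie in $\{g_j\leq\theta\}$ since $g_j$ is even. This proves the claim.

Taking $j=\bd+1$ and $\theta<g_{\bd+1}(0)$ gives a continuous odd map from $\mathbb S^{\bd}$ to $\R^{\bd}\setminus\{0\}$. This contradicts (F7). \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

(i) Let $U(x)=\frac12\sum_l\beta_l(x^l)^2$ with $\beta_l>0$, and $M_i=-\nabla U/2$. Suppose that
\begin{equation}\label{eq:gauss}
h^2\beta_l=4\sin^2\frac{j\pi}{2m}\qquad\text{for some }1\leq l\leq d,\ 1\leq j\leq m-1 .
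\end{equation}
By \eqref{eq:rec}, $x_k^l$ is a linear combination of $\cos(kj\pi/m)$ and $\sin(kj\pi/m)$. So $x_m^l=(-1)^jx_0^l$, the chain conserves $|x^l|$, and $h$ is resonant. For generic $\beta_1,\dots,\beta_d$, equation \eqref{eq:gauss} gives $d(m-1)$ distinct step sizes. By Theorem~\ref{th:main} there are no others.

(ii) The first force will send all initial momenta into a narrow cone, and the second will tilt this cone by an angle that depends on $h$. The later forces can then be chosen separately for each step size.

Let $t_1,\dots,t_J$ be the squares of the elements of $\mathcal H$. Put $B=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ and $e=(1,0)$, and read scalars as multiples of the identity. The vectors $(2+t_iB)e=(2+2t_i,t_i)$ have distinct directions. So do the vectors $(3+2t_iB)^{-1}e$, which are proportional to $(3+4t_i,-2t_i)$.

Choose smooth functions $\vartheta_i$ with disjoint supports, homogeneous of degree $0$ on $\{|x|\geq1\}$, such that $\vartheta_i=1$ on $O_i=\{|x|>1\}\cap\mathcal C_i$, where $\mathcal C_i$ is an open cone around $(2+t_iB)e$. Choose $\vartheta_i'$ and $O_i'$ in the same way around $(3+2t_iB)^{-1}e$. Define symmetric matrices $B_i$ and $B_i'$ by
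\[
2+t_iB_i=2(3+2t_iB)^{-1},\qquad 2+t_iB_i'=2(2+t_iB)(3+2t_iB).
\]
For $x=(u,w)$ and $0<\varepsilon\leq1$, let $\varrho=(1+u^2+\varepsilon^2w^2)^{1/2}$ and set
\begin{gather*}
F_1(x)=\varepsilon^{-2}\nabla(u\varrho)=\varepsilon^{-2}\Bigl(\varrho+\frac{u^2}{\varrho},\ \frac{\varepsilon^2uw}{\varrho}\Bigr),\qquad F_2(x)=Bx,\\
F_3(x)=\frac12\nabla\sum_i\vartheta_i(x)\langle x,B_ix\rangle,\qquad
F_4(x)=\frac12\nabla\sum_i\vartheta'_i(x)\langle x,B'_ix\rangle .
\end{gather*}
Put $F_{8-k}=F_k$. These are smooth gradient fields with bounded derivatives. They arise from $M_1=0$ and $M_{k+1}=F_k/2$.

The map $F_1$ is even. Its first component $\omega(x)$ is at least $\max(\varepsilon^{-2},|x|/\varepsilon)$, and its second component is at most $\varepsilon\,\omega(x)$ in absolute value. Thus, uniformly in $x$,
\begin{equation}\label{eq:cone}
F_1(x)/\omega(x)=e+O(\varepsilon),\qquad x/\omega(x)=O(\varepsilon).
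\end{equation}
Let $h^2=t=t_i$, $x_0=0$, $x_1=x$ and $z=tF_1(x)$. By \eqref{eq:rec},
\[
x_2=2x+z,\qquad x_3=(3+2tB)x+(2+tB)z .
\]
For small $\varepsilon$, \eqref{eq:cone} gives $x_3\in O_i$ for all $x$ and $i$. Therefore
\[
x_4=(2+tB_i)x_3-x_2=(3+2tB)^{-1}z .
\]
For small $\varepsilon$ this point lies in $O_i'$, and so
\[
x_5=(2+tB_i')x_4-x_3=-(3+2tB)x+(2+tB)z .
\]
Let $(x_k')$ be the trajectory with $x_0'=0$ and $x_1'=-x$. Since $F_1$ is even, $(x_4,x_5)=(x_4',x_3')$. The reversal of $(x_k')$ is a trajectory, and two consecutive points determine a trajectory. Hence $x_8=x_0'=0$, that is, $G_0\equiv0$. \qed

\subsection{Proof of Theorem~\ref{th:lip}}

Put $\Lambda=2L$. Each $F_k$ is $\Lambda$-Lipschitz.

\subsubsection{Proof of (i)}

Let $A$ be the matrix on $\R^{\bd}$ given by $(AX)_k=2x_k-x_{k-1}-x_{k+1}$ with zero boundary values. Its least eigenvalue is $4\sin^2(\pi/(2m))$, which exceeds $h^2\Lambda$. For given endpoints, \eqref{eq:rec} reads $AX+h^2(F_k(x_k))_k=\text{const}$. By the contraction principle it has exactly one solution, so $G_x$ is a bijection. The same bound shows that the linearized equation with fixed endpoints has only the zero solution, so $\D G_x$ is everywhere invertible. Theorem~\ref{th:rank}(ii) applies. Taking $\beta_l=2L$ and $j=1$ in \eqref{eq:gauss} gives a resonance at the threshold. \qed

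\subsubsection{Proof of (ii)}

We first prove two auxiliary results.

\begin{lemma}\label{lem:gron}
Let $\theta,\rho_k\geq0$. Suppose that $u_0=u_1=0$ and $|u_{k+1}-2u_k+u_{k-1}|\leq\theta|u_k|+\rho_k$ for $1\leq k<m$. Then $|u_{k+1}-u_k|\leq\cosh(m\sqrt\theta)\sum_j\rho_j$ for $k<m$.
\end{lemma}

\begin{proof}
Put $v_k=|u_{k+1}-u_k|$ and $\rho=\sum_j\rho_j$. Summation gives $v_k\leq\rho+\theta\sum_{i=1}^{k-1}(k-i)v_i$. The increasing sequence $c_k=\cosh(k\sqrt\theta)$ satisfies $c_{i+1}-2c_i+c_{i-1}\geq\theta c_i$. Hence $c_k\geq1+\theta\sum_{i=1}^{k-1}(k-i)c_i$, and $v_k\leq\rho c_k$ by induction.
\end{proof}

\begin{lemma}\label{lem:slab}
Suppose that the $M_i$ are $\mathrm C^1$ Lipschitz gradients and that $\lambda$ is resonant. Then there are a unit vector $\nu$ and $\beta>0$ such that $|\nabla_X\Act_\lambda(0,X,y)|\geq1$ for all $X$ and all $y$ with $|\langle\nu,y\rangle|>\beta$.
\end{lemma}

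\begin{proof}
By Lemma~\ref{lem:E}(c) there is $a$ with $E(a)^\perp\neq\{0\}$. Let $\Phi(a,p)=(y,q)$. The spaces \eqref{eq:orth} are invariant under $\Gamma$. Integrating along segments, for $\Phi$ and for $\Phi^{-1}$, we obtain
\[
\Phi\bigl(\{a\}\times(p+E(a)^\perp)\bigr)=\{y\}\times(q+E(y)^\perp).
\]
The map $\Phi$ is globally Lipschitz. So for two values of $p$ the affine spaces on the right are at finite Hausdorff distance, and are therefore parallel. Thus $E(y)^\perp$ does not depend on $p$. Take a unit vector $\nu$ in this space. For every $p$, the vector $(0,\nu)$ lies in the Lagrangian space $\D\Phi(a,p)\Ver$, which gives $\nu^{\mathsf T}\D G_a(p)=0$. Hence $\langle\nu,G_a(\cdot)\rangle$ is constant.

Now suppose that $|\nabla_X\Act_\lambda(0,X,y)|<1$. Let $(x_k')$ and $(x_k'')$ be the trajectories starting with $(0,x_1)$ and $(a,x_1)$. Lemma~\ref{lem:gron}, applied to $x_k-x_k'$ with $\theta=h^2\Lambda$ and $\rho_k=h^2$, bounds $|y-x_m'|$ independently of $(X,y)$. Since the $F_k$ are Lipschitz, $|x_m'-x_m''|$ is bounded as well. Finally $x_m''\in G_a(\R^d)$. So $|\langle\nu,y\rangle|$ is bounded by a constant $\beta$.
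\end{proof}

Write $\sigma(\lambda)=m^2\Lambda/\lambda$. By part (i), a resonant $h\leq H$ satisfies
\[
8\leq4m^2\sin^2\frac{\pi}{2m}\leq\sigma(h^{-2})\leq\tau^2 .
\]
The range $[8,\tau^2]$ is covered by at most $2\tau^2\cosh^2\tau$ intervals of length $1/(2\cosh^2\tau)$. It suffices to show that each contains at most $d$ of these resonant values.

Suppose instead that $\lambda_1>\dots>\lambda_{d+1}\geq H^{-2}$ are resonant and that all $\sigma(\lambda_i)$ lie in one such interval. We can choose $\lambda_0>\lambda_1$ and $0<\lambda_{d+2}<\lambda_{d+1}$ so that $\sigma_-=\sigma(\lambda_0)$ and $\sigma_+=\sigma(\lambda_{d+2})$ satisfy
\begin{equation}\label{eq:gap}
\gamma:=(\sigma_+-\sigma_-)\,\frac{\sigma_+}{\sigma_-}\,\cosh^2\sqrt{\sigma_+}<1 .
\end{equation}
Indeed, this expression is at most $17/32$ when evaluated at $\lambda_1$ and $\lambda_{d+1}$.

\emph{Step 1: lowering the action for all endpoints at once.}
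Take $\nu_i,\beta_i$ from Lemma~\ref{lem:slab}, for $1\leq i\leq d+1$. There is a linear relation $\sum_ic_i\nu_i=0$ with some $c_j\neq0$. Let $e_j$ be a large multiple of $\nu_j$, and let $e_i=0$ for all other $i\in\{0,\dots,d+2\}$. Since
\[
\sum_{i=1}^{d+1}c_i\langle\nu_i,y-e_i\rangle=-c_j\langle\nu_j,e_j\rangle ,
\]
every $y$ satisfies $|\langle\nu_i,y-e_i\rangle|>\beta_i$ for at least one $i\in\{1,\dots,d+1\}$.

Put $f_i(X,y)=\Act_{\lambda_i}(0,X,y-e_i)$. Each $f_i-f_{i+1}$ is a quadratic polynomial in $(X,y)$ with positive definite leading part. So $f_{i+1}\leq f_i+C$ for some $C\geq0$.

Given $\Delta>0$, keep $y$ fixed and run the flows $\dot X=-\nabla_Xf_i$, $i=1,\dots,d+1$, one after the other, each for time $\Delta$. These vector fields are globally Lipschitz. After rescaling time we obtain a continuous map $\eta_t(X,y)$, $t\in[0,1]$, with $\eta_0(X,y)=X$. The $i$th flow does not increase $f_i$, and by Lemma~\ref{lem:slab} at least one of the flows lowers its $f_i$ by $\Delta$ or more. With $C'=(d+2)C$, it follows that
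\begin{equation}\label{eq:flows}
f_{d+2}(\eta_t(X,y),y)\leq f_0(X,y)+C',\qquad f_{d+2}(\eta_1(X,y),y)\leq f_0(X,y)+C'-\Delta .
\end{equation}

\emph{Step 2: a family of paths that cannot be lowered.}
For $w=(w_1,\dots,w_{m-1})\in\R^{\bd}$, define a path $(0,X(w),y(w))$ by $x_0=x_1=0$ and
\[
x_{k+1}-2x_k+x_{k-1}=\{F_k(x_k)+\Lambda w_k\}/\lambda_{d+2}.
\]
It depends continuously on $w$, and $\nabla_Xf_{d+2}(X(w),y(w))=-\Lambda w$ by \eqref{eq:grad}. The function $f_{d+2}(X,y)+\Lambda|X|^2/2$ is convex in $X$, so
\[
f_{d+2}(X(w)-w,y(w))\geq f_{d+2}(X(w),y(w))+\Lambda|w|^2/2 .
\]
Lemma~\ref{lem:gron}, with $\theta=\Lambda/\lambda_{d+2}$ and $\rho_k=(|F_k(0)|+\Lambda|w_k|)/\lambda_{d+2}$, gives
\[
\Kin(0,X(w),y(w))\leq\frac{m^2\Lambda^2\cosh^2\sqrt{\sigma_+}}{2\lambda_{d+2}^2}\,|w|^2+O(1+|w|).
\]
Since $f_0-f_{d+2}=(\lambda_0-\lambda_{d+2})\Kin(0,\cdot,\cdot)$, we obtain
\[
W(w):=f_0(X(w),y(w))-f_{d+2}(X(w)-w,y(w))\leq-\frac{(1-\gamma)\Lambda}{2}|w|^2+O(1+|w|).
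\]
By \eqref{eq:gap}, we can fix a closed ball centered at $0$ on whose boundary $W<-C'$. Then choose $\Delta>0$ such that $W<\Delta-C'$ on the whole ball. Consider the homotopy
\[
w\longmapsto\eta_t(X(w),y(w))-X(w)+w ,
\]
which starts at the identity. By \eqref{eq:flows}, any zero satisfies $W(w)\geq-C'$, and any zero at $t=1$ satisfies $W(w)\geq\Delta-C'$. So the homotopy never vanishes on the boundary, and its final map has no zero in the ball. This contradicts (F6). \qed

\subsubsection{Proof of (iii)}

Let $F_k^\infty$ be the limits of the rescaled $F_k$, and let $\mathcal B$ be a finite set of matrices valid for all of them. Let $g_x(u)$ be the endpoint $x_m$ of the trajectory starting with $(x,u)$. Then $g_x(\varrho u)/\varrho$ converges locally uniformly to the endpoint $g^\infty(u)$ of the trajectory with forces $F_k^\infty$ starting with $(0,u)$.

Linear forces $\mathbf B\in\mathcal B^{m-1}$ give the endpoint $\Pi_{\mathbf B}(h^2)u$, where $\Pi_{\mathbf B}$ is a matrix polynomial with $\Pi_{\mathbf B}(0)=m\,\mathrm{Id}$. Exclude the finitely many $h$ for which some $\Pi_{\mathbf B}(h^2)$ is singular. If $M_i(x)=o(|x|)$ for all $i$, we may take $\mathcal B=\{0\}$, and nothing is excluded.

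For any other $h$, the finitely many closed sets $\{u:g^\infty(u)=\Pi_{\mathbf B}(h^2)u\}$ cover $\R^d$. One of them contains a closed ball, on which $g^\infty$ is an invertible linear map. Fix $x$. By (F6) applied to a straight-line homotopy, the image of this ball under $g_x(\varrho\,\cdot)/\varrho$ has nonempty interior for large $\varrho$. The maps $g_x$ and $G_x$ have the same image. By (F5), $\D G_x$ is therefore invertible somewhere, and the rank condition holds with $\ell=1$. \qed

\end{document}
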